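# T-optimal designs for nearby models: a characterization of generalized linear models and a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computation of T-optimal discriminating designs relies on three properties. The best fit at an optimal design is unique, the optimal value is the squared Chebyshev distance between the models, and $p+1$ design points suffice, where $p$ is the number of fitted parameters. A smooth model is nearly linear at small scales, so one expects these properties whenever the competing models are close. We determine when this expectation is correct, for analytic models of Chebyshev type on an interval.

Closeness in the uniform norm suffices if and only if $p\le 2$ or the fitted model is a generalized linear model. For every other model, including the Emax model and sums of exponentials, all three properties fail at arbitrarily small distances $E$, and the worst duality gap has exact order $E^4$. For $p\ge3$, closeness in $C^{p-2}$ always suffices, and the order $p-2$ cannot be lowered.

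## 1 Introduction

### 1.1 Motivation

An experiment for discriminating between two models needs the most care when the models are almost equal. This case also looks like the easiest one to analyze. Only a small part of the alternative model should matter, and a small part of a smooth model resembles its linearization.

The 2-ADAPT-MD algorithm of Mogalle, Seufert, Schwientek, Bortz and Küfer [12] shows what is at stake. Its analysis assumes unique least-squares fits. It is motivated by the existence of an optimal design with at most $p+1$ points. Its optimality test can be passed at every tolerance only if the design problem is dual to Chebyshev approximation. Yet the algorithm deliberately avoids linearizing the model.

We therefore ask: *for which nonlinear alternative models do these three properties hold as soon as the reference model is close enough?*

The linearization argument overlooks that the optimal design changes with the reference model. Its points may cluster, and the curvature of the model, as seen from the design, may then be unbounded. With at most two parameters this never happens. With three or more, avoiding it forces the model to be a link function applied to a linear predictor.

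### 1.2 Literature

The T-criterion is due to Atkinson and Fedorov [2]. Dette and Titoff [10, Theorem 2.1] state its duality with Chebyshev approximation for nonlinear models. Their proof uses the equivalence theorem with a single fitted parameter, which is justified when that parameter is unique.

Braess and Dette [6] make uniqueness an explicit assumption and note that it is hard to check. They prove the bound of $p+1$ points for linear models, and [12, Proposition 8] states this bound in general. Our results show that both the duality and the support bound need an additional hypothesis, even for arbitrarily close models, and they supply one.

Dette, Melas and Guchenko [9] give an equivalence theorem that allows non-unique fits, and an algorithm whose weight step uses linearization. For the KL-criterion, Aletti, May and Tommasi [1] obtain regular designs for those generalized linear models whose likelihood equations are uniquely solvable. We know of no earlier result that derives a generalized linear structure from regularity. Braess and Dette [5] show that maximin D-optimal designs need many points when the parameter space is large. Our counterexamples also occur on arbitrarily small parameter spaces.

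We borrow two ideas. The quotient estimated in Section 3 is a form of the intrinsic curvature of Bates and Watts [3], which we must control uniformly over designs. Straightening a family of level sets by a flat connection, as in Section 4.2, is a standard method in the geometry of webs, a subject that goes back to Blaschke and Bol [4].

### 1.3 Outline

Section 2 introduces the setting and the designs supported on alternation points. Section 3 gives two sufficient conditions and shows that the smoothness order $p-2$ is sharp. Section 4 constructs the counterexamples and classifies the models that escape them. This yields the main result, Theorem 20. Section 5 treats some standard models.

## 2 Preliminaries

### 2.1 The T-criterion

Let $\mathcal X$ be a compact interval of positive length, and let $\Theta\subset\mathbb R^p$ be compact and convex with non-empty interior. The reference model is a continuous function $f:\mathcal X\to\mathbb R$, and the alternative model is $g_\theta(x)=g(x,\theta)$. A design is a probability measure on $\mathcal X$.

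**Assumption 1.** The following conditions hold throughout.

- **(A1)** $g$ is real analytic on a neighborhood of $\mathcal X\times\Theta$.
- **(A2)** For $\theta\ne\theta'$ in $\Theta$ and $0\neq\tau\in\mathbb R^p$, the difference $g_\theta-g_{\theta'}$ and the parameter derivative $\partial_\tau g_\theta$ each have at most $p-1$ zeros in $\mathcal X$, counted with multiplicity.

Thus Hermite interpolation with $p$ conditions is uniquely solvable in the tangent space $U_\theta=\{\partial_\tau g_\theta:\tau\in\mathbb R^p\}$.

**Notation 2.** With $\|\cdot\|$ the uniform norm, put
$$\varphi(x,\theta)=[f(x)-g_\theta(x)]^2,\qquad T(\xi,\theta)=\int\varphi(x,\theta)\,\xi(dx),$$
$$T(\xi)=\min_\theta T(\xi,\theta),\qquad T^*=\max_\xi T(\xi),\qquad E=\min_\theta\|f-g_\theta\|.$$
We only consider reference models with $E>0$. We fix an interior point $\theta_0$ of $\Theta$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $g,\mathcal X,\Theta$.

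A design is *T-optimal* if $T(\xi)=T^*$. It is *regular* if $T(\xi,\cdot)$ has a unique minimizer.

**Definition 3 (The Three Properties).**

- **(R)** Every T-optimal design is regular.
- **(D)** $T^*=E^2$.
- **(P)** Some T-optimal design has at most $p+1$ support points.

Every probability measure $\zeta$ on $\Theta$ gives the bound
$$T(\xi)\le\max_{x\in\operatorname{supp}\xi}\int\varphi(x,\theta)\,\zeta(d\theta).\tag{1}$$
In particular, $T^*\le E^2$. We use the following part of the equivalence theorem; see [12, Theorem 7] or [9, Theorem 2.1].

**Theorem 4 (Equivalence Theorem).** For every T-optimal design $\xi$ there is a probability measure $\zeta$ on the minimizers of $T(\xi,\cdot)$ such that $\int\varphi(x,\theta)\,\zeta(d\theta)\le T^*$ for all $x\in\mathcal X$.

Consequently, if (D) fails, then no T-optimal design is regular.

### 2.2 Alternation Designs

The facts on divided differences that we need are collected in Appendix A. For $z\in\mathcal X^p$, write
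$$N_z(u)=(u[z_1],u[z_1,z_2],\dots,u[z_1,\dots,z_p]).$$
Whenever a parameter $\bar\theta$ is given, we abbreviate $d_\theta=g_\theta-g_{\bar\theta}$ and $e=f-g_{\bar\theta}$.

**Lemma 5 (Uniform Interpolation).** For all $z\in\mathcal X^p$ and $\theta,\bar\theta\in\Theta$,
$$|N_z(d_\theta)|\ge c\,|\theta-\bar\theta|.\tag{2}$$
If $\bar\theta$ is interior, there is $r>0$, independent of $z$, such that $N_z(d_\theta)=w$ has a solution $\theta\in\Theta$ whenever $|w|<r$.

*Proof.* If (2) were false, compactness would give a $z$ with either $N_z(g_\theta-g_{\bar\theta})=0$ for some $\theta\neq\bar\theta$, or $N_z(\partial_\tau g_\theta)=0$ for some unit vector $\tau$. Both contradict (A2).

For the second claim, minimize $|N_z(d_\theta)-w|$ over a closed ball in $\Theta$ with center $\bar\theta$ and radius $\rho$. If $|w|<c\rho/2$, the minimum is attained in the interior by (2). The derivative of $\theta\mapsto N_z(d_\theta)$ is invertible, so the minimum is zero. ∎

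**Lemma 6 (The Annihilating Functional).** Let $\bar\theta\in\Theta$, let $x_0<\dots<x_p$ lie in $\mathcal X$, and put $\omega(x)=\prod_i(x-x_i)$. There is a functional
$$L(u)=\sum_i l_iu(x_i),\qquad l_i=\frac{W_i}{\omega'(x_i)},\quad c\le W_i\le C,$$
that vanishes on $U_{\bar\theta}$ and satisfies
$$|L(d_\theta)|\le C|\theta-\bar\theta|^2\qquad(\theta\in\Theta).\tag{3}$$

*Proof.* Let $W(z)$ be the determinant with columns $N_z(\partial_jg_{\bar\theta})$, $j=1,\dots,p$. It is continuous in $(z,\bar\theta)$ and non-zero by (A2). Hence it has constant sign and is bounded away from zero.

Let $L(u)$ be the determinant whose columns contain the divided differences on $[x_0],\dots,[x_0,\dots,x_p]$ of $\partial_1g_{\bar\theta},\dots,\partial_pg_{\bar\theta},u$. It equals the determinant of the function values divided by the Vandermonde determinant. Expanding along the last column gives the stated form, where $W_i$ is $W$ at the nodes other than $x_i$. If $W<0$, we change the sign of $L$.

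Clearly $L$ vanishes on $U_{\bar\theta}$ and $|L(u)|\le C\|u\|_{C^p}$. Taylor's formula in $\theta$ now gives (3). ∎

We define
$$Z=\sum_i|l_i|,\qquad S(u)=\sum_i|l_i|\,u(x_i)^2 .$$
The points $x_0<\dots<x_p$ form an *alternant* if $e$ takes the values $\pm\|e\|$ there with alternating signs. The corresponding *alternation design* $\xi$ has weights $|l_i|/Z$.

If an alternant exists, then $\|e\|=E$, because a better approximation would differ from $g_{\bar\theta}$ by a function with $p$ sign changes. The signs of the $l_i$ alternate, so $e(x_i)=\epsilon E\operatorname{sign}l_i$ for some $\epsilon\in\{-1,1\}$. Expanding the square gives
$$T(\xi,\theta)=E^2+\frac{S(d_\theta)-2\epsilon E\,L(d_\theta)}{Z}.\tag{4}$$

**Lemma 7 (Existence of Alternants).** Let $\|f-g_{\theta_0}\|\le\delta$ with $\delta$ sufficiently small, and let $\|f-g_{\bar\theta}\|=E$. Then $|\bar\theta-\theta_0|\le C\delta$, the point $\bar\theta$ is interior, and an alternant exists.

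*Proof.* We have $\|g_{\bar\theta}-g_{\theta_0}\|\le2\delta$, so the first two claims follow from (2) with fixed distinct nodes. If $\|e-\partial_\tau g_{\bar\theta}\|<E$ for some $\tau$, then
$$\|f-g_{\bar\theta+t\tau}\|\le(1-t)E+t\|e-\partial_\tau g_{\bar\theta}\|+O(t^2)<E$$
for small $t>0$, which is impossible. So zero is a best approximation to $e$ from $U_{\bar\theta}$, and the alternation theorem applies. ∎

**Lemma 8 (A Criterion).** Let $\bar\theta$ be interior and let an alternant exist.

1. If (D) holds, every T-optimal design is supported in $\{|e|=E\}$. If it has at most $p+1$ support points, it is an alternation design.
2. Properties (R), (D) and (P) hold if, for every alternant,
$$S(d_\theta)>2E\,|L(d_\theta)|\qquad\text{for all }\theta\ne\bar\theta.\tag{5}$$

*Proof.* Let $\mathcal N$ be the set of designs on $\{|e|=E\}$ with $\int ev\,d\xi=0$ for all $v\in U_{\bar\theta}$. By (A2), evaluations at $p$ distinct points are independent on $U_{\bar\theta}$. So a member of $\mathcal N$ with at most $p+1$ points has exactly $p+1$, and its signed weights $e(x_i)\xi(\{x_i\})$ are proportional to the $l_i$. It is therefore an alternation design.

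Under (D), an optimal $\xi$ satisfies $E^2=T(\xi)\le T(\xi,\bar\theta)\le E^2$. Hence it is supported in $\{|e|=E\}$ and $\bar\theta$ minimizes $T(\xi,\cdot)$. Thus $\xi\in\mathcal N$, which proves part 1.

Under (5), formula (4) shows that alternation designs have value $E^2$. This gives (D) and (P). Now fix $\theta\neq\bar\theta$. Since $\mathcal N$ is defined by $p$ moment constraints, Carathéodory's theorem shows that $T(\cdot,\theta)$ attains its minimum over $\mathcal N$ at a design with at most $p+1$ points. By (4) and (5), this minimum exceeds $E^2$. So $\bar\theta$ is the only best fit at every optimal design. ∎

**Proposition 9 (Size of the Duality Gap).** If an alternant exists, then $E^2-T^*\le CE^4$.

*Proof.* Take $\zeta$ from Theorem 4. Then $\int d_\theta(x)^2\,d\zeta\le4E^2$ for all $x$, and so $\int|\theta-\bar\theta|^2d\zeta\le CE^2$ by (2).

For $j<p$ we have
$$|d_\theta[x_0,\dots,x_j]|\le C\sum_i|l_i||d_\theta(x_i)|\le C\sqrt{Z\,S(d_\theta)}.$$
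Hence $S(d_\theta)\ge c|\theta-\bar\theta|^2/Z$. The alternation design satisfies $\int T(\xi,\theta)\,d\zeta\le T^*$, so (3) and (4) give
$$E^2-T^*\le\Big(\frac{CE}{Z}-\frac{c}{Z^2}\Big)\int|\theta-\bar\theta|^2\,d\zeta .$$
The bracket is at most $CE^2$, whatever the value of $Z$. ∎

## 3 Sufficient Conditions

### 3.1 Closeness in $C^{p-2}$

A residual with small derivatives cannot alternate too rapidly. This limits the clustering of the design.

**Theorem 10 (Smoothly Close Models).** Let $k=\max(p-2,0)$. There is $\delta>0$ such that (R), (D) and (P) hold for every $f\in C^k(\mathcal X)$ with $\|f-g_{\theta_0}\|_{C^k}\le\delta$.

*Proof.* Take $\bar\theta$ from Lemma 7, so that $\|e\|_{C^k}\le C\delta$. Fix an alternant and $\theta\ne\bar\theta$, and write $d=d_\theta$. For an index set $I$, put
$$\omega_I(x)=\prod_{i\in I}(x-x_i),\qquad Z_I=\sum_{i\in I}\frac1{|\omega_I'(x_i)|}.$$
If $I$ consists of at most $k+1$ consecutive indices, alternation gives $EZ_I=|e[x_I]|\le C\delta$. Since $1/|\omega_I'(x_i)|\le C|l_i|$, the Cauchy–Schwarz inequality yields
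$$d[x_I]^2\le CZ_I\,S(d)\le\frac{C\delta}{E}S(d).\tag{6}$$

For $p\ge2$ we also need one divided difference of order $p-1$. We use
$$d[x_0,x_2,\dots,x_p]=\sum_i\frac{(x_i-x_1)\,d(x_i)}{\omega'(x_i)}.$$
We have $(x_1-x_0)^2\le(x_{p-1}-x_0)(x_p-x_0)$, and $(x_i-x_1)^2\le(x_i-x_0)(x_i-x_1)$ for $i\ge2$. Therefore
$$\sum_i\frac{(x_i-x_1)^2}{|\omega'(x_i)|}\le Z_{\{0,\dots,p-2\}}+Z_{\{2,\dots,p\}}\le\frac{C\delta}E .$$
By Cauchy–Schwarz, this divided difference also obeys the final bound in (6).

Apply (2) with $z=(x_2,\dots,x_p,x_0)$, or with $z=x_1$ if $p=1$. It gives $E|\theta-\bar\theta|^2\le C\delta S(d)$. In particular $S(d)>0$, and (3) gives $2E|L(d)|\le C\delta S(d)$. Thus (5) holds for small $\delta$. ∎

By (A2), the values $g_\theta(x),\dots,g_\theta^{(p-1)}(x)$ are local coordinates for $\theta$. Locally, the model is therefore the solution set of an analytic equation
$$y^{(p)}=F(x,y,\dots,y^{(p-1)}).\tag{7}$$

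**Theorem 11 (Sharpness of the Order $p-2$).** Let $p\ge3$. Suppose that, at some interior point $z$ of $\mathcal X$, the second derivative of $F$ in its last argument is non-zero along $g_{\theta_0}$. Then there are smooth reference models violating (D) that are bounded in $C^{p-2}$ and converge to $g_{\theta_0}$ in $C^{p-3}$.

*Proof.* Put $\bar\theta=\theta_0$. Let $\theta(t)$ increase $g_\theta^{(p-1)}(z)$ by $t$ and keep the lower derivatives at $z$ fixed. Then
$$d_{\theta(t)}=tv+\tfrac12t^2w+O(t^3),$$
where $v\in U_{\theta_0}$ has a zero of order $p-1$ at $z$. By hypothesis, $w$ has a zero of order exactly $p$ there.

Take the nodes $x_i=z+ih$. Then $S(v)=O(h^{p-2})$. As $h\to0$, the determinant $L(w)$ tends to a non-zero multiple of $w^{(p)}(z)$. For a large fixed $C_0$, small $h$ and $E=C_0h^{p-2}$, we thus have $E|L(w)|>S(v)$.

Choose $\sigma\in C_c^\infty(\mathbb R)$ with $\sigma(i)=\operatorname{sign}(l_iL(w))$ for $i=0,\dots,p$ and $|\sigma|<1$ elsewhere. The functions
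$$f(x)=g_{\theta_0}(x)+E\,\sigma\big((x-z)/h\big)$$
have the asserted behavior as $h\to0$. If (D) held, the alternation design on the $x_i$ would be optimal by Lemma 8(1). But (4) gives
$$Z\,\big(T(\xi,\theta(t))-E^2\big)=t^2\big(S(v)-E|L(w)|\big)+O(t^3)<0$$
for small $t\neq0$, a contradiction. ∎

Section 5 verifies the hypothesis of Theorem 11 for a standard model with any number $p\ge3$ of parameters.

### 3.2 Generalized Linear Models

**Definition 12 (Generalized Linear Model).** The model is *generalized linear* if
$$g(x,\theta)=\Phi_x\big(b(x)^T\eta(\theta)\big)\qquad\text{on }\mathcal X\times\Theta .$$
Here $b:\mathcal X\to\mathbb R^p$ and $\eta:\Theta\to\mathbb R^p$ are analytic, and $\eta$ has an invertible Jacobian. Each $\Phi_x$ is a $C^2$ function on the interval $b(x)^T\eta(\Theta)$, with $\Phi_x'\ge c$ and $|\Phi_x''|\le C$ uniformly in $x$.

The definition concerns only the mean response. It allows a reparametrization and a link that depends on $x$.

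**Proposition 13 (Uniformly Close Models).** If the model is generalized linear, there is $\delta>0$ such that (R), (D) and (P) hold whenever $\|f-g_{\theta_0}\|\le\delta$.

*Proof.* Take $\bar\theta$ from Lemma 7 and put $t(x)=b(x)^T(\eta(\theta)-\eta(\bar\theta))$. The function $u(x)=\Phi_x'(b(x)^T\eta(\bar\theta))\,t(x)$ belongs to $U_{\bar\theta}$. Pointwise, $|d_\theta-u|\le Ct^2\le Cd_\theta^2$. Hence $|L(d_\theta)|\le CS(d_\theta)$. By (A2), $S(d_\theta)>0$ for $\theta\ne\bar\theta$. As $E\le\delta$, condition (5) holds for small $\delta$. ∎

## 4 The Characterization

In Sections 4.1 and 4.2 we assume $p\ge3$. Let $\Omega$ be an open convex neighborhood of $\Theta$ on which analyticity and the bound on the zeros of $\partial_\tau g_\theta$ persist.

Fix distinct interior points $z_1,\dots,z_{p-1}$ of $\mathcal X$, in any order. Prescribing the values $g_\theta(z_j)$ leaves a curve of parameters, which we call a *pencil*. The slope $s_1=g_\theta'(z_1)$ is a local coordinate on it. Put $s_2=g_\theta'(z_2)$.

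**Definition 14 (Affine Slopes).** The model has *affine slopes* if $d^2s_2/ds_1^2=0$ along every pencil in $\Omega$, for every choice of the $z_j$.

For fixed $z_j$, this second derivative is an analytic function of $\theta\in\Omega$. So if the condition fails, it fails on a dense set of parameters.

### 4.1 Models without Affine Slopes

Two close design points with opposite residuals test a slope. If the slopes at two places are not affinely related, a mixture of parameters can do better on both tests at once. The next proof exploits this.

**Theorem 15 (Counterexamples at Every Small Distance).** Suppose that the model does not have affine slopes. Then the following holds for a dense set of interior parameters $\bar\theta$, with constants depending on $\bar\theta$. For every small $E>0$ there is a reference model $f$, with Lipschitz constant at most $C$ and Chebyshev distance $\|f-g_{\bar\theta}\|=E$, such that

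1. $cE^4\le E^2-T^*\le CE^4$;
2. $T(\xi)\le T^*-cE^3$ for every design with at most $p+1$ support points.

*Proof.* Choose $\bar\theta$ and the $z_j$ so that $d^2s_2/ds_1^2\ne0$ at $\bar\theta$. Let $\theta(t)$ be the pencil through $\bar\theta$, parametrized by $d_{\theta(t)}'(z_1)=t$. Fix a small $t>0$ for which $(d_{\theta(t)}+d_{\theta(-t)})'(z_2)\neq0$.

For small $h>0$, arrange the $p+1$ nodes
$$z_1,\ z_1+h,\ z_2,\ z_2+h,\ z_3,\dots,z_{p-1}$$
as $x_0<\dots<x_p$. Give them alternating signs $\sigma_i$, so that $z_2+h$ receives the sign of the derivative just mentioned. Now fix $t'$ close to $-t$ so that $t+t'$ has the sign given to $z_1+h$. Then $M=d_{\theta(t)}+d_{\theta(t')}$ vanishes at all $z_j$, and $M'(z_j)$ has the sign given to $z_j+h$ for $j=1,2$.

Choose $u=\partial_\tau g_{\bar\theta}$ with $u(z_j)=-M'(z_j)/2$ for $j=1,2$, and with $u(z_j)$ equal to the sign given to $z_j$ for $j\ge3$. Let $\zeta$ be uniform on the three parameters $\theta(t)$, $\theta(t')$ and $\bar\theta+h\tau$. Then
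$$3\int d_\theta\,d\zeta=M+hu+O(h^2).$$
At $x_i$ this has sign $\sigma_i$ and modulus at least $ch$.

Put $J_i=[x_i-\rho h,x_i+\rho h]$ and $J=\bigcup_i J_i$, where $\rho<1/2$ is a small constant. The functions $d_\theta$ are uniformly Lipschitz, so on $J_i$
$$\sigma_i\int d_\theta\,d\zeta\ge ch,\qquad\int d_\theta^2\,d\zeta\le Ch^2 .$$
Let $\chi_i$ be the hat function on $J_i$ with $\chi_i(x_i)=1$, and define
$$f=g_{\bar\theta}+E\sum_i\sigma_i\chi_i,\qquad h=\kappa E,$$
with a small constant $\kappa$. These functions are uniformly Lipschitz, and the $x_i$ form an alternant. So the Chebyshev distance is $E$, and Proposition 9 gives the upper bound in part 1.

On $J_i$ we have $\int\varphi\,d\zeta\le E^2\chi_i^2-2cEh\chi_i+Ch^2$. This bound is convex in $\chi_i\in[0,1]$. Checking both endpoints, we can fix $\kappa$ so that
$$\int\varphi(x,\theta)\,\zeta(d\theta)\le(1-c)E^2\qquad(x\in J).\tag{8}$$
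Mix $\zeta$, with weight $\lambda$, and the point mass at $\bar\theta$, with weight $1-\lambda$. The resulting average of $\varphi$ is at most $E^2-c\lambda E^2$ on $J$ and at most $C\lambda$ off $J$. Take $\lambda$ to be a small multiple of $E^2$. Then (1) gives the lower bound in part 1.

A design with at most $p+1$ points is either supported in $J$ or has no point in some $J_j$. In the first case $T(\xi)\le(1-c)E^2$ by (8).

In the second case we solve $d_\theta(x_i)=\kappa'Eh\sigma_i$ for all $i\ne j$. Each node has at most one neighbor at distance $h$, and its other distances are bounded below. So these data have divided differences of size $O(\kappa'E)$. Lemma 5 gives a solution with $\|d_\theta\|_{C^1}\le C_1\kappa'E$, where $C_1$ does not depend on $\rho,\kappa,\kappa'$.

Take $\kappa'=1/(2C_1)$. We may assume that $\rho\le1/(2C_1)$ was chosen at the outset. Then $\|d_\theta\|\le E/2$, and $\sigma_id_\theta\ge\kappa'Eh/2$ on $J_i$ for $i\neq j$. Hence $\varphi(x,\theta)\le E^2-cE^3$ off $J_j$.

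In both cases $T(\xi)\le E^2-cE^3$. Since $T^*\ge E^2-CE^4$, part 2 follows. ∎

### 4.2 Models with Affine Slopes

We now show that affine slopes force a generalized linear model. The intermediate goal is to find, for each $\theta$, a continuous function $K_\theta$ on $\mathcal X$ with
$$\partial_\tau^2g_\theta-K_\theta\,(\partial_\tau g_\theta)^2\in U_\theta\qquad\text{for all }\tau.\tag{9}$$
Most of the work lies in the case of three parameters, for which we need a local statement.

**Lemma 16 (Three Parameters).** Let $g$ be a three-parameter model that is analytic near $\mathcal X\times\{\bar\theta\}$. Suppose that each $\partial_\tau g_{\bar\theta}$, $\tau\ne0$, has at most two zeros, counted with multiplicity. If the slopes are affine for $\theta$ near $\bar\theta$ and $z_1,z_2$ near one interior point $x^*$, then (9) holds at $\bar\theta$.

*Proof.* We show that a transformation of the response makes equation (7) linear near $x^*$. Write that equation as $y'''=F(x,y,s,q)$ with $s=y'$ and $q=y''$.

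Consider two points $x_1,x$ near $x^*$, and put $h=x-x_1$. Let $y_1,s_1$ be the value and slope of $g_\theta$ at $x_1$, and let $y,s,q$ refer to $x$. For $h\neq0$, the hypothesis reads
$$s_1=As+B,\tag{10}$$
where $A$ and $B$ are functions of $(x_1,y_1,x,y)$. Subscripts on such functions denote partial derivatives in these four variables. Exchanging the two points replaces $A$ by $1/A$.

*Step 1: Differentiating the slope relation.* Differentiate (10) in $x$ with $\theta$ fixed. This gives $q=Q(s):=\alpha s^2+\beta s+\gamma$, where
$$\alpha=-\frac{A_y}A,\qquad\beta=-\frac{A_x+B_y}A,\qquad\gamma=-\frac{B_x}A .$$
From $B_{xy}=B_{yx}$ we obtain
$$\gamma_y=\alpha\gamma+\beta_x+(\beta A_x+A_{xx})/A.\tag{11}$$
Differentiating $q=Q(s)$ in $x_1$ with $\theta$ fixed gives $Q_{x_1}+(As+B)Q_{y_1}=0$. This is a polynomial identity in $s$, because $s$ varies along the pencil. Its two leading coefficients yield
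$$\alpha_{y_1}=0,\qquad\beta_{y_1}=-\alpha_{x_1}/A.\tag{12}$$

*Step 2: The limit $h\to0$.* Put $m=g_\theta[x_1,x]$ and $n=g_\theta[x_1,x_1,x]$. The variables $(x_1,x,y,m,n)$ are analytic coordinates for $(x_1,x,\theta)$, also at $h=0$. We work in a small box in these coordinates. We have
$$y_1=y-hm,\qquad s_1=m-hn,\qquad s=m+h\,g_\theta[x_1,x,x].$$
Along a pencil only $n$ varies. With $v=\partial_ng_\theta$, it follows that
$$-1/A=v[x_1,x,x]=1+h\,v[x_1,x_1,x,x].$$
So $A$ is analytic in the whole box. At $h=0$ we have $v(x)=v'(x)=0$ and $v''(x)=2$, and the linearized differential equation gives $v'''(x)=2F_q$. Thus
$$\log(-A)=-\tfrac h3F_q(x,y,m,2n)+O(h^2).\tag{13}$$
As $A$ does not depend on $n$, we get $F_{qq}=0$.

In the box coordinates, $\alpha=-(\partial_y+h^{-1}\partial_m)\log(-A)$. This extends analytically to $h=0$, with value $F_{qs}/3$. By (12), $\alpha$ is a function of $(x_1,x,y)$ only.

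Now replace $g$ by $\Lambda(x,g)$, where $\Lambda$ is analytic and $\Lambda_y>0$. This preserves the hypotheses near $x^*$. It multiplies $A$ by $\Lambda_y(x_1,y_1)/\Lambda_y(x,y)$ and changes $\alpha$ to $(\alpha+\Lambda_{yy}/\Lambda_y)/\Lambda_y$. We choose $\Lambda_{yy}/\Lambda_y=-\alpha(x,x,y)$. After this transformation,
$$\alpha|_{x_1=x}=0,\qquad F=G(x,y)\,q+H(x,y,s).$$

*Step 3: Comparing coefficients.* Differentiating $q=Q(s)$ in $x$ with $\theta$ fixed gives
$$GQ+H=Q_sQ+Q_x+sQ_y.$$
Hence $H=\sum_{j=0}^3H_j(x,y)s^j$, with
$$2\alpha^2+\alpha_y=H_3,\qquad 3\alpha\beta+\alpha_x+\beta_y=G\alpha+H_2,\tag{14}$$
$$3\alpha\gamma+\beta^2+2\beta_x+(\beta A_x+A_{xx})/A=G\beta+H_1,\tag{15}$$
$$\beta\gamma+\gamma_x=G\gamma+H_0.\tag{16}$$
In (15) we have eliminated $\gamma_y$ by (11).

Letting $x_1\to x$ shows that $H_3=0$. Therefore $(A^{-2})_{yy}=2(\alpha_y+2\alpha^2)A^{-2}=0$. Exchanging the two points, we see that $A^2$ is affine in $y_1$.

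*Step 4: The coefficient $\alpha$ vanishes.* Suppose that $\alpha\not\equiv0$. Then $A_{y_1}\not\equiv0$ by symmetry, and $\alpha_{x_1}\not\equiv0$ because $\alpha$ vanishes at $x_1=x$. By analyticity there is an open set on which $h,\alpha,\alpha_{x_1},A_{y_1}$ are all non-zero. There
$$A^2=\lambda+\mu y_1,$$
with functions $\lambda$ and $\mu\ne0$ of $(x_1,x,y)$.

Consider Laurent polynomials in $A$ whose coefficients are functions of $(x_1,x,y)$. Their coefficients are unique, since $A$ varies with $y_1$. The formula
$$A_x=\frac{\lambda_x+\mu_x(A^2-\lambda)/\mu}{2A}$$
shows that $\partial_x$ preserves this class and does not raise the degree.

Since $A_{y_1}=\mu/(2A)$, integrating (12) gives $\beta=\beta_1A+\beta_0$ with $\beta_1=-2\alpha_{x_1}/\mu\ne0$. By (15), $\gamma$ is a Laurent polynomial of degree two, with leading coefficient $-\beta_1^2/(3\alpha)$. Then $\beta\gamma$ has degree three, while all other terms of (16) have degree at most two. This contradiction shows that $\alpha\equiv0$.

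*Step 5: The equation is linear.* By Step 4 and symmetry, $A$ depends only on $(x_1,x)$. So $G$ depends only on $x$ by (13), and $\beta_y=H_2$ by (14). Differentiating (15) in $y$ gives
$$H_2\,(2\beta+A_x/A-G)=\partial_yH_1-2\,\partial_xH_2 .$$
Let $x_1\to x$ with $x$ and $\theta$ fixed. Then $\beta=Q_s=v''(x)/v'(x)$ is unbounded, while the other quantities stay bounded. Hence $H_2=0$ and $\partial_yH_1=0$. Now $\beta_y=0$, equation (11) gives $\gamma_{yy}=0$, and (16) gives $\partial_y^2H_0=0$. Thus $F$ is affine in $(y,s,q)$.

Return to the original $g$, and use the initial values $\eta$ of $\Lambda(x,g_\theta(x))$ at $x^*$ as parameters. For $x$ near $x^*$, the function $\Lambda(x,g)$ is affine in $\eta$. So $\nabla_\eta g(x,\eta)$ is parallel to the non-zero vector $\nabla_\eta g(x,\bar\eta)$. By analyticity in $x$, this holds on all of $\mathcal X$.

The Hessian of $g$ in $\eta$ at $\bar\eta$ is therefore a symmetric matrix whose range lies in the span of $\nabla_\eta g$. It equals $K(x)\nabla_\eta g\,\nabla_\eta g^T$ with $K$ continuous. A change of parameters alters second derivatives only by elements of $U_{\bar\theta}$, so (9) follows. ∎

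**Lemma 17 (Any Number of Parameters).** If the model has affine slopes, then (9) holds at every $\bar\theta\in\Omega$.

*Proof.* Let $v=\partial_\tau g_{\bar\theta}$ have $p-1$ distinct interior zeros. Run through the corresponding pencil with initial velocity $\tau$, keeping one slope affine in time. Then the slopes at all these zeros are affine in time. So the second time derivative of $g$ vanishes doubly at each zero of $v$. It can be written as $K_vv^2$ with $K_v$ analytic, and
$$\partial_\tau^2g_{\bar\theta}-K_vv^2\in U_{\bar\theta}.$$

We show that $K_v$ does not depend on $v$. Let $Y$ consist of $p-3$ of the zeros, and put $\pi(x)=\prod_{z\in Y}(x-z)$. The parameters near $\bar\theta$ with $d_\theta|_Y=0$ form a three-dimensional analytic manifold. On it, the model $d_\theta/\pi$ satisfies the hypotheses of Lemma 16 for any interior $x^*\notin Y$. Hence there is a continuous function $\hat K_Y$, independent of $v$, such that
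$$\partial_\tau^2g_{\bar\theta}-\hat K_Yv^2/\pi\in U_{\bar\theta}.$$
The difference $K_vv^2-\hat K_Yv^2/\pi$ lies in $U_{\bar\theta}$. It vanishes on $Y$, and doubly at the other two zeros of $v$. Having $p+1$ zeros, it is zero. Thus $K_v$ is determined by $Y$.

Any two sets of $p-1$ zeros are linked by changing one point at a time, so all $K_v$ coincide. This proves (9) for a non-empty open set of $\tau$. The expression in (9) is quadratic in $\tau$, so (9) holds for all $\tau$. ∎

**Theorem 18 (Rigidity).** A model with $p\ge3$ parameters and affine slopes is generalized linear.

*Proof.* By Lemma 17 we can write
$$\partial_\tau^2g_\theta=K_\theta(\partial_\tau g_\theta)^2+\partial_{\Gamma_\theta(\tau,\tau)}g_\theta$$
with a symmetric bilinear map $\Gamma_\theta$. Suppose that $\partial_\tau g_\theta$ has $p-1$ distinct interior zeros. The last term then matches $\partial^2_\tau g_\theta$ in value and slope at these zeros. Since $2p-2\ge p$, this determines $\Gamma_\theta(\tau,\tau)$. The zeros are simple and depend analytically on $\theta$, and such $\tau$ form an open set. Hence $\Gamma$ is uniquely determined and analytic on $\Omega$.

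Regard $\Gamma$ as the Christoffel symbols of a torsion-free connection $\nabla$ on $\Omega$; see [11] for the standard facts used below. With $g^x=g(x,\cdot)$, the identity above becomes
$$\nabla dg^x=K_\theta(x)\;dg^x\otimes dg^x .$$
As $dg^x\ne0$, the function $K$ is jointly continuous, and the line spanned by $dg^x$ is invariant under parallel transport. So every $dg^x$ is an eigenvector of every curvature operator $R(\tau_1,\tau_2)$.

There are infinitely many of these covectors, and any $p$ of them are independent. Hence $R(\tau_1,\tau_2)=r(\tau_1,\tau_2)\,\mathrm{Id}$ for a scalar $r(\tau_1,\tau_2)$. The first Bianchi identity reads
$$r(\tau_1,\tau_2)\tau_3+r(\tau_2,\tau_3)\tau_1+r(\tau_3,\tau_1)\tau_2=0 .$$
Because $p\ge3$, we can choose $\tau_3$ outside the span of $\tau_1,\tau_2$. This gives $r=0$, so the connection is flat.

On the convex set $\Omega$ there is therefore a parallel basis of one-forms. These forms are closed, since there is no torsion, so they equal $d\eta_1,\dots,d\eta_p$ for an analytic map $\eta$. It follows that
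$$dg^x=\lambda(x,\theta)\,b(x)^Td\eta ,$$
where $b$ is analytic and $\lambda>0$ is continuous, normalized by $\lambda(x,\theta_0)=1$.

Locally, then, $g^x=\Phi_x(b(x)^T\eta)$ with $\Phi_x$ analytic, $\Phi_x'=\lambda$ and $\Phi_x''=K\lambda^2$. Following a path in $\Omega$ continues $\Phi_x$ along a path in the real line. Such a continuation is single-valued by the identity theorem, because intervals have connected intersections. So the representation is global. Compactness of $\mathcal X\times\Theta$ gives the bounds in Definition 12. ∎

### 4.3 The Main Result

**Remark 19 (Stability of the Counterexamples).** The quantities $\sqrt{T(\xi)}$ and $E$ are 1-Lipschitz functions of $f$ in the uniform norm. So the failures of (D) and (P) in Theorem 15 persist on an open set of reference models, which contains polynomials.

**Theorem 20 (Characterization).** Under Assumption 1, the following statements are equivalent for every interior parameter $\theta_0$.

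1. Either $p\le2$, or the model is generalized linear.
2. All of (R), (D) and (P) hold for every reference model in some uniform neighborhood of $g_{\theta_0}$.
3. Every reference model in some uniform neighborhood of $g_{\theta_0}$ has at least one of these three properties.

If the statements are false, then every uniform neighborhood of $g_{\theta_0}$ contains a non-empty open set of reference models for which $T^*<E^2$ and every T-optimal design is non-regular and has more than $p+1$ support points.

*Proof.* Statement 1 implies statement 2 by Theorem 10 and Proposition 13. Clearly statement 2 implies statement 3.

If statement 1 is false, the model does not have affine slopes, by Theorem 18. Apply Theorem 15 with $\bar\theta$ close to $\theta_0$ and $E$ small. Together with Remark 19 and Theorem 4, this gives the final assertion. In particular, statement 3 is false. ∎

**Remark 21 (Consequence for 2-ADAPT-MD).** In [12], a design with best fit $\hat\theta$ is called $\varepsilon$-T-optimal if $\max_x\varphi(x,\hat\theta)-T(\xi)\le\varepsilon$. The left-hand side is always at least $E^2-T^*$. For the models of Theorem 15, no design passes this test when $\varepsilon<cE^4$, not even an exactly optimal one.

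## 5 Examples

**Michaelis–Menten model.** The model $Vx/(K+x)$ satisfies Assumption 1 on the design and parameter spaces used in [12]. Indeed, after removal of the positive factor $x$, its differences and parameter derivatives have non-zero numerators of degree at most one. Since $p=2$, uniform closeness guarantees all three properties.

**Gaussian peak vs. Emax model.** Both models have three parameters. The peak $\theta_1\exp(-\theta_2(x-\theta_3)^2)$, with $\theta_1,\theta_2>0$, is the exponential of a quadratic polynomial. It satisfies Assumption 1 and is generalized linear, so uniform closeness suffices.

The Emax model $\theta_1+\theta_2x/(\theta_3+x)$, with $x\ge0$ and $\theta_2,\theta_3>0$, also satisfies Assumption 1, since the relevant numerators have degree at most two. It obeys
$$g_\theta'(z_1)\,g_\theta'(z_2)=g_\theta[z_1,z_2]^2 .$$
Along a pencil, the product $s_1s_2$ is thus a positive constant, so the slopes are not affine. There are reference models arbitrarily close to any Emax curve with interior parameters that require at least five design points. Closeness in $C^1$ restores four-point designs.

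**Sums of exponentials.** Let $g_\theta(x)=\sum_{j=1}^na_je^{\lambda_jx}$, with positive amplitudes and negative rates ranging over disjoint intervals. Then $p=2n$, and (A2) is the classical bound on the real zeros of exponential polynomials.

For $y=g_\theta$, the Hankel matrix $M=(y^{(i+j)})_{0\le i,j<n}$ is positive definite, and the next larger Hankel matrix is singular. So equation (7) is
$$y^{(2n)}=w^TM^{-1}w,\qquad w=(y^{(n)},\dots,y^{(2n-1)})^T .$$
The matrix $M$ does not involve $y^{(2n-1)}$, and the last diagonal entry of $M^{-1}$ is positive. Hence Theorem 11 applies for $n\ge2$.

Adding a free constant gives $p=2n+1$, and the same calculation applies to $-y'$ for $n\ge1$. The order $p-2$ in Theorem 10 is therefore sharp for every $p\ge3$. By Theorem 20, none of these models with $p\ge3$ is generalized linear.

## 6 Conclusion

For uniformly close models, regularity, Chebyshev duality and the bound of $p+1$ design points are guaranteed for the same class of alternatives: those with at most two parameters and the generalized linear ones. For the remaining models, closeness of $p-2$ derivatives restores all three properties. This covers a smooth nested extension whose additional parameters are small enough.

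The counterexamples have narrow features of bounded slope. Their duality gap is of order $E^4$, so it can lie below a numerical tolerance even though every optimal design is non-regular.

Our neighborhoods come from compactness and are not numerically explicit. The proofs also use a single response on an interval. The corresponding classification for several responses or several design variables remains open.

## Appendix A: Divided Differences and Alternation

The following facts can be found in [8]. For distinct nodes,
$$u[x_0,\dots,x_j]=\sum_{i=0}^j\frac{u(x_i)}{\prod_{m\ne i}(x_i-x_m)} .$$
For $u\in C^j$, this expression extends to a continuous symmetric function of the nodes, bounded by $\|u^{(j)}\|/j!$. If $u$ is analytic in $x$ and in further parameters, its divided differences are analytic in the nodes and those parameters. The vector $N_z(u)$ vanishes exactly when $u$ vanishes at $z_1,\dots,z_p$, counted with multiplicity.

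We use the alternation theorem in the following form; see [7, Chapter 3].

**Theorem 22 (Alternation Theorem).** Let $U\subset C(\mathcal X)$ have dimension $p$, and suppose that its non-zero elements have at most $p-1$ zeros. Then zero is a best uniform approximation from $U$ to a continuous function $e\neq0$ if and only if $e$ takes the values $\pm\|e\|$ with alternating signs at $p+1$ points.
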